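# On the Optimal Batch Size Schedule for Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Byzantine-robust distributed learning (BRDL) with a fixed computation budget, larger batches make each robust aggregate more accurate but leave fewer iterations. This trade-off is usually resolved by choosing one batch size for the whole run. We ask how much can be saved when the batch size may change at every iteration. For smooth, strongly convex losses with condition number $\kappa$, we measure computation in units of one aggregate at the target accuracy, against a worst-case robust aggregator. Deterministic methods with constant, increasing or decreasing batch sizes need $\Omega(\sqrt\kappa)$ units. With a constant batch size and local momentum, they still need $\Omega(\kappa^{1/4})$ units. We propose a method with a recursive batch size schedule (ByzRBS), which is fixed in advance and oscillates on many scales. It needs only $\exp(O(\sqrt{\log\kappa\log\log\kappa}))$ units and keeps a nearly accelerated iteration count. We also prove that every deterministic method that aggregates mini-batch gradients needs $\exp(\Omega(\sqrt{\log\kappa}))$ units, even with an adaptive schedule. The optimal cost is therefore below every power of $\kappa$ and above every power of $\log\kappa$.

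## 1 Introduction

A server that trains a model with untrusted workers usually replaces averaging by a robust aggregator, such as Krum (Blanchard et al., 2017) or the geometric median (Chen et al., 2017). The aggregation error scales with the noise of the honest messages, which can be reduced by local momentum (Karimireddy et al., 2021) or by larger batches. Yang, Shi and Li (2023) fix the total number of gradient computations and minimize convergence bounds over the batch size. They find that the best batch size grows with the fraction $\delta$ of Byzantine workers.

Their batch size is constant over time. For general non-convex losses this loses nothing in the leading order, by the lower bound of Shi et al. (2025). For strongly convex losses the situation is unsettled. To reach gradient norm $\epsilon$, the accelerated method of Shi et al. uses $\tilde O(\kappa^{3/2}\delta\sigma^2/\epsilon^2)$ gradients per worker in the leading term, while the corresponding term of their lower bound is of order $\delta\sigma^2/\epsilon^2$. Accelerated methods with an optimal error floor are known (Gaucher et al., 2026), but they run about $\sqrt\kappa$ iterations at full accuracy.

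Accuracy schedules have been designed for particular methods (Friedlander and Schmidt, 2012; Van Dessel and Glineur, 2024). Closest to our question, Dorfman et al. (2024) draw batch sizes at random and apply multilevel Monte Carlo. Their method is not accelerated, but it loses only logarithmic factors in the noise term. We ask what a deterministic schedule can achieve when it is optimized together with the update rule. Our contributions are the following.

- We prove that monotone schedules lose a factor $\sqrt\kappa$, and that a constant batch size with local momentum loses a factor $\kappa^{1/4}$, for every deterministic update rule.
- We propose ByzRBS, which loses only $\exp(O(\sqrt{\log\kappa\log\log\kappa}))$ with any robust aggregator.
- We prove that every deterministic mini-batch method loses $\exp(\Omega(\sqrt{\log\kappa}))$. Thus ByzRBS is optimal up to a factor $\sqrt{\log\log\kappa}$ in the exponent, and a mini-batch method needs randomness to lose only logarithmic factors.

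## 2 Preliminary

We consider the problem
$$\min_{w\in\mathbb R^d}F(w)=\mathbb E_\xi[f(w,\xi)].$$
There are $m$ workers with independent samples from the same distribution. Of these, $\delta m\ge1$ are Byzantine, where $\delta<1/2$. They know the method and all samples drawn so far, and they send arbitrary vectors. The set of non-Byzantine workers is $\mathcal G$, and the starting point is $w_0=0$.

**Assumption 1 (Bounded variance).** Stochastic gradients are unbiased, and $\mathbb E\|\nabla f(w,\xi)-\nabla F(w)\|^2\le\sigma^2$ for all $w$, where $\sigma>0$.

**Assumption 2 (Strong convexity).** $F$ is $\mu$-strongly convex, and $F(0)-F^*\le F_0$.

**Assumption 3 ($L$-smoothness).** $\nabla F$ is $L$-Lipschitz.

We write $\kappa=L/\mu$ and assume $\kappa\ge16$, enlarging $L$ if necessary. We use the robustness notion of Karimireddy et al. (2021) at the given $\delta$.

**Definition 1 ($(\delta,c)$-robust aggregator).** Agg is $(\delta,c)$-robust if, for every set $\mathcal G$ of $(1-\delta)m$ indices and all random vectors with $\mathbb E\|x_k-x_{k'}\|^2\le\rho^2$ for $k,k'\in\mathcal G$,
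$$\mathbb E\Big\|\mathrm{Agg}(x_1,\dots,x_m)-\frac1{|\mathcal G|}\sum_{k\in\mathcal G}x_k\Big\|^2\le c\delta\rho^2 .$$

**Definition 2 (Mini-batch method).** In iteration $t$, the server broadcasts a point $w_t$ and a batch size $B_t\ge1$. Each worker in $\mathcal G$ sends the mean $g_t^{(k)}$ of $B_t$ fresh stochastic gradients at $w_t$. The server observes only $\hat g_t=\mathrm{Agg}(g_t^{(1)},\dots,g_t^{(m)})$. The method is *deterministic* if its points, batch sizes, number of iterations $T$ and output $\hat w$ are determined by the aggregates observed so far.

The method has *budget* $N$ if $\sum_tB_t\le N$ in every run, so the total computation on non-Byzantine workers is at most $\mathcal C=(1-\delta)mN$. It *reaches accuracy* $\epsilon$ if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ in every dimension, for every loss satisfying Assumptions 1–3, and under every attack.

Definition 1 with $\rho^2=2\sigma^2/B_t$, together with the variance of the honest mean, gives
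$$\mathbb E\|\hat g_t-\nabla F(w_t)\|^2\le s^2/B_t,\qquad s^2:=4(c\delta+1/m)\sigma^2. \tag{1}$$

For lower bounds we need aggregators for which an attacker can actually produce such errors. The next definition formalizes the idea of hiding in the honest noise (El Mhamdi et al., 2018; Baruch et al., 2019).

**Definition 3 ($r$-steerable aggregator).** Let the first $\delta m$ workers send $v$. Let the others send $\bar u+n_k$, where the $n_k$ are pairwise orthogonal with common norm $\rho>0$. Agg is $r$-steerable if it returns $v$ whenever $\|v-\bar u\|\le r\rho$ and $v-\bar u$ is orthogonal to every $n_k$.

**Lemma 1.**

1. If $c\ge4$ and a $(\delta,c/2)$-robust aggregator exists, then some $(\delta,c)$-robust aggregator is $\sqrt{c\delta/2}$-steerable.
2. Krum is $\frac12$-steerable when $m\ge2\delta m+3$.
3. The geometric median is $\frac\delta2$-steerable when $\delta m\ge2\sqrt m$.

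For $\delta$ bounded away from $1/2$, the condition in part 1 holds with a constant $c$ (Allouah et al., 2023). All proofs are in the appendices.

## 3 Methodology

### 3.1 Effect of the Schedule on Convergence

We begin with the usual choices. Besides monotone schedules, we consider ByzSGDm (Karimireddy et al., 2021) and ByzSGDnm (Yang et al., 2023). Their workers use a constant batch size and send the local momentum
$$u_0^{(k)}=g_0^{(k)},\qquad u_t^{(k)}=\beta u_{t-1}^{(k)}+(1-\beta)g_t^{(k)}. \tag{2}$$

**Proposition 1.** Let Agg be $r$-steerable, $\kappa\ge65$, $\mu F_0\ge36\epsilon^2$ and $k_0=\lfloor\sqrt{\kappa-1}/4\rfloor$. Consider a deterministic method that reaches accuracy $\epsilon$ with budget $N$.

(a) If it is a mini-batch method whose batch sizes are non-decreasing in every run, or non-increasing in every run, then $N\ge k_0\,r^2\sigma^2/(18\epsilon^2)$.

(b) If the workers instead send (2), with any constant $B$ and $\beta\in[0,1)$, then $N\ge\sqrt{k_0-1}\,r^2\sigma^2/(72\epsilon^2)$.

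No learning rate schedule, normalization or acceleration on the server can remove these factors. The next theorem covers every deterministic schedule, including adaptive ones.

**Theorem 1.** There are absolute constants $c_1,\kappa_1>0$ such that the following holds. Let Agg be $r$-steerable, $\kappa\ge\kappa_1$ and $\mu F_0\ge36\epsilon^2$. Every deterministic mini-batch method that reaches accuracy $\epsilon$ has budget
$$N\ge\exp\big(c_1\sqrt{\ln\kappa}\big)\,\frac{r^2\sigma^2}{72\epsilon^2}.$$

The proof hides a descent direction from the server. A small batch is too noisy to reveal it. At a point queried with a large batch, the direction is absent from the gradient, and steeper components take its place. To rule this out, the server must average away the steep components in several layers. We arrange that useful work on different layers cannot be done at the same time. Nesting this construction $n$ times multiplies the cost by $2^n$ and the condition number by $2^{O(n^2)}$.

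### 3.2 ByzRBS

The argument above suggests spending a large batch only at points where the steep components have already been removed. ByzRBS finds such points by solving a proximal subproblem with smaller batches. It solves that subproblem in the same way.

Each level combines a hybrid proximal extragradient step (Monteiro and Svaiter, 2013) with recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Balancing the depth of a recursion against its overhead is familiar from recursive preconditioning (Spielman and Teng, 2004). The observation that makes it work here is that about $1/\tau$ steps tolerate proximal residuals $1/\sqrt\tau$ times larger than the gradient error. The batches at the next level can then be about $\tau$ times as large, so consecutive levels cost the same up to logarithmic factors.

With a sufficiently large absolute constant $C_0$, set
$$\tau=\exp\big(-\sqrt{\ln\kappa\,\ln\ln\kappa}\big),\qquad Q=\lceil\log_2\kappa\rceil+1,\qquad M=\lceil C_0\tau^{-1}\ln\kappa\rceil .$$
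Every function $\psi$ below is $F$ plus a quadratic known to the server. The operation $\mathrm{Grad}(\psi,x,B)$ is one iteration. It broadcasts $(x,B)$, aggregates the replies, and adds the gradient of the quadratic at $x$.

> **Algorithm 1: ByzRBS (Server)**
>
> Set $x=0$ and $I=\max\{0,\lceil\log_2(\sqrt{\mu F_0}/\epsilon)\rceil\}$. For $i=I,\dots,0$, set $x\leftarrow\mathrm{Solve}(F,\mu,x,2^i\epsilon)$. Output $\hat w=x$.
>
> **Procedure** $\mathrm{Solve}(\phi,\lambda,x,\Delta)$:
>
> 1. Set $b=\Delta/(11Q)$ and $B=\lceil s^2/b^2\rceil$.
> 2. If $\lambda\ge L$, repeat $x\leftarrow x-\mathrm{Grad}(\phi,x,B)/(2\lambda)$ for $M$ steps and return $x$.
> 3. Set $\psi_0=\phi$ and $J=\lceil\log_2(L/\lambda)\rceil$. For $j=0,\dots,J$:
>    - Set $\lambda_j=2^j\lambda$ and $z=x$.
>    - Repeat $M$ times:
>      - $y\leftarrow(x+\tau z)/(1+\tau)$;
>      - $x\leftarrow\mathrm{Solve}\big(\psi_j+\frac{(1-\tau^2)\lambda_j}{2\tau^2}\|\cdot-y\|^2,\ \lambda_j/\tau^2,\ x,\ b/\sqrt\tau\big)$;
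>      - $z\leftarrow(1-\tau)z+\tau x-\frac{\tau}{\lambda_j}\mathrm{Grad}(\psi_j,x,B)$.
>    - Set $x^{(j)}=x$ and $\psi_{j+1}=\psi_j+\frac{\lambda_j}2\|\cdot-x^{(j)}\|^2$.
> 4. Return $x$.

> **Algorithm 2: ByzRBS (Worker $k$)**
>
> On receiving $(x,B)$, send the mean of $B$ fresh stochastic gradients at $x$.

The control flow never depends on the replies, so the whole schedule is known before training.

## 4 Convergence

We first analyze one pass of the inner loop. Write $\psi=\psi_j$ and $\lambda=\lambda_j$, let $w^*$ minimize $\psi$, and put
$$\mathcal E=\psi(x)-\psi(w^*)+\tfrac\lambda2\|z-w^*\|^2 .$$

**Lemma 2 (Descent lemma).** Let $\eta$ be the gradient of the proximal subproblem at the returned point, and let $e$ be the error of Grad. The value $\mathcal E^+$ after the pass satisfies
$$\mathcal E^+\le\Big(1-\frac\tau2\Big)\mathcal E+\frac{\tau^2}\lambda\|\eta\|^2+\frac{3\tau}{2\lambda}\|e\|^2 .$$
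Moreover, the subproblem is started at a point whose optimality gap is at most $3\mathcal E$.

The calls in the first line of Algorithm 1 have depth $0$. Each level multiplies $\lambda$ by at least $\tau^{-2}$, so the depth is at most $D=\lceil\ln\kappa/(2\ln(1/\tau))\rceil$. Let $R_i=2(741Q^2/\tau)^i$.

**Lemma 3.** If a call $\mathrm{Solve}(\phi,\lambda,x,\Delta)$ at depth $i$ starts with $\mathbb E[\phi(x)-\min\phi]\le R_i\Delta^2/\lambda$, then its output $x'$ satisfies $\mathbb E\|\nabla\phi(x')\|^2\le\Delta^2$.

Counting the batches at each depth gives the following result.

**Theorem 2.** Under Assumptions 1–3, with any $(\delta,c)$-robust aggregator, ByzRBS reaches accuracy $\epsilon$ with
$$T\le H\sqrt\kappa\,\ln\Big(2+\frac{\mu F_0}{\epsilon^2}\Big),\qquad N\le H\,\frac{(c\delta+1/m)\sigma^2}{\epsilon^2}+T,$$
where $H=\exp(O(\sqrt{\ln\kappa\,\ln\ln\kappa}))$.

Since $1/m\le\delta$, Lemma 1 and Theorems 1 and 2 immediately give the optimal budget.

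**Proposition 2.** Let $c$ be as in part 1 of Lemma 1, and let $\kappa\ge\kappa_1$. Let $N^*$ be the least budget of a deterministic mini-batch method that reaches accuracy $\epsilon$ with every $(\delta,c)$-robust aggregator. For all sufficiently small $\epsilon$,
$$\frac1{144}\exp\big(c_1\sqrt{\ln\kappa}\big)\ \le\ \frac{N^*}{c\delta\sigma^2/\epsilon^2}\ \le\ \exp\big(O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big).$$

Up to rounding, every batch size in ByzRBS is proportional to $c\delta+1/m$. The advice of Yang et al. (2023) to enlarge batches under attack therefore carries over: $\delta$ sets the scale of the schedule, while $\kappa$ sets its shape.

## 5 Conclusion

For strongly convex BRDL, no constant or monotone batch size is close to optimal. The best deterministic schedule costs $\exp((\ln\kappa)^{1/2+o(1)})$ times as much as a single accurate aggregate. The factor $\sqrt{\ln\ln\kappa}$ between our two exponents remains open.

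The results are asymptotic in $\kappa$. The constants are large, and we make no empirical claim. Theorem 1 does not cover randomized servers, messages that mix gradients from different iterations, or servers that track individual workers (Alistarh et al., 2018).

## Appendix A. Proofs for Section 4

In every call, $\phi$ is $\lambda$-strongly convex and $(L+\lambda)$-smooth. The same holds for $\psi_j$ with $\lambda_j$.

**Proof of Lemma 2.** Translate so that $w^*=0$ and $\psi(w^*)=0$. Let $x^+$ be the returned point, and put
$$g=\nabla\psi(x^+),\qquad \tilde z=(1-\tau)z+\tau x^+,\qquad z'=\tilde z-\tau g/\lambda .$$
Convexity and strong convexity give
$$\psi(x^+)\le(1-\tau)\big[\psi(x)+\langle g,x^+-x\rangle\big]+\tau\big[\langle g,x^+\rangle-\tfrac\lambda2\|x^+\|^2\big],$$
$$\tfrac\lambda2\|z'\|^2\le(1-\tau)\tfrac\lambda2\|z\|^2+\tau\tfrac\lambda2\|x^+\|^2-\tau\langle g,\tilde z\rangle+\tfrac{\tau^2}{2\lambda}\|g\|^2 .$$
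In the sum of these inequalities, the vector paired with $g$ is
$$(1-\tau)(x^+-x)+\tau(x^+-\tilde z)=(1-\tau^2)(x^+-y)=\tfrac{\tau^2}\lambda(\eta-g).$$
Since $\langle g,\eta\rangle-\frac12\|g\|^2\le\frac12\|\eta\|^2$, we obtain
$$\psi(x^+)+\tfrac\lambda2\|z'\|^2\le(1-\tau)\mathcal E+\tfrac{\tau^2}{2\lambda}\|\eta\|^2 .$$
The new $z$ is $z'-\tau e/\lambda$. Its squared norm is at most $(1+\frac\tau2)\|z'\|^2+(1+\frac2\tau)\tau^2\|e\|^2/\lambda^2$, which gives the first claim.

The subproblem has nonnegative minimum, and $\|x-y\|\le\tau\|x-z\|$. Its initial gap is therefore at most
$$\psi(x)+\tfrac\lambda2\|x-z\|^2\le\psi(x)+\lambda\|x\|^2+\lambda\|z\|^2\le3\mathcal E. \qquad∎$$

**Proof of Lemma 3.** Since $\ln R_D=O(\ln\kappa)$, we can choose $C_0$ so that
$$242Q^2R_D(1-\tau/2)^M\le1. \tag{3}$$

Suppose first that $\lambda\ge L$. A step at least halves the distance to the minimizer and then adds at most $\|e\|/(2\lambda)$. By (1), $\mathbb E\|e\|^2\le b^2$. Minkowski's inequality bounds the final root-mean-square distance by $(2^{-M}\sqrt{2R_i}\,\Delta+b)/\lambda$. As $\phi$ is $2\lambda$-smooth, (3) gives the claim. This covers all calls at depth $D$.

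For $\lambda<L$ we use downward induction on $i$, and within the call we use induction over stages and passes. Stage $0$ starts with
$$\mathbb E\,\mathcal E\le2R_i\Delta^2/\lambda=242Q^2R_ib^2/\lambda_0 .$$
Suppose stage $j$ starts with $\mathbb E\,\mathcal E\le242Q^2R_ib^2/\lambda_j$. If its first $t$ inner calls satisfy $\mathbb E\|\eta\|^2\le b^2/\tau$, then Lemma 2 gives
$$\mathbb E\,\mathcal E_t\le\big[242Q^2R_i(1-\tau/2)^t+5\big]b^2/\lambda_j .$$
The next inner call thus starts with expected gap at most
$$\frac{741Q^2R_ib^2}{\lambda_j}=R_{i+1}\frac{b^2/\tau}{\lambda_j/\tau^2},$$
so it also satisfies $\mathbb E\|\eta\|^2\le b^2/\tau$.

By (3), the stage ends with $\mathbb E\,\mathcal E_M\le6b^2/\lambda_j$. The gap of $\psi_{j+1}$ at $x^{(j)}$ is at most that of $\psi_j$. Hence stage $j+1$ starts with $\mathbb E\,\mathcal E\le24b^2/\lambda_{j+1}$, which continues the induction.

Let $w_j^*$ minimize $\psi_j$, and let $d_j=\|x^{(j)}-w_j^*\|$. Then $\mathbb E(\lambda_jd_j)^2\le12b^2$. The inequality $\psi_{j+1}(w^*_{j+1})\le\psi_{j+1}(w_j^*)$ implies $\|w^*_{j+1}-x^{(j)}\|\le d_j$, so $\|x^{(j+1)}-x^{(j)}\|\le d_j+d_{j+1}$. Since $\psi_J$ is $2\lambda_J$-smooth,
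$$\|\nabla\phi(x^{(J)})\|\le2\lambda_Jd_J+\sum_{j<J}\lambda_j\|x^{(J)}-x^{(j)}\|\le2\lambda_Jd_J+\sum_{j<J}\lambda_{j+1}(d_j+d_{j+1})\le3\sum_{j\le J}\lambda_jd_j .$$
There are at most $Q$ stages, so the root mean square of the right side is at most $3\sqrt{12}\,Qb\le\Delta$. ∎

**Proof of Theorem 2.** The first outer call satisfies the hypothesis of Lemma 3 by the choice of $I$. A call with target $\Delta$ leaves expected gap at most $\Delta^2/(2\mu)=R_0(\Delta/2)^2/\mu$, so the next call satisfies it too. This proves the accuracy claim.

An outer call with target $\Delta$ makes at most $(QM)^{i+1}$ iterations at depth $i$. Each has batch size at most $1+121Q^2s^2\Delta^{-2}(121Q^2\tau)^i$. We have $M\tau=O(\ln\kappa)$ and $\tau^{-D}\le\sqrt\kappa/\tau$. Its number of iterations is therefore at most
$$\sum_{i\le D}(QM)^{i+1}\le\sqrt\kappa\,\tau^{-2}(\ln\kappa)^{O(D)} .$$
Its budget exceeds its number of iterations by at most
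$$\frac{121Q^3Ms^2}{\Delta^2}\sum_{i\le D}(121Q^3M\tau)^i\le\tau^{-1}(\ln\kappa)^{O(D)}\frac{s^2}{\Delta^2}.$$
Both $\ln(1/\tau)$ and $D\ln\ln\kappa$ are $O(\sqrt{\ln\kappa\ln\ln\kappa})$. Summing over $\Delta=2^i\epsilon$ finishes the proof. ∎

## Appendix B. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** *Part 1.* Let $n=(1-\delta)m$. For a set $U$ of $n$ indices, let $\bar x_U$ be the mean of its inputs. Let $V_U$ be their mean squared distance over pairs of distinct indices. Call an input $x$ admissible if $\|x-\bar x_U\|^2\le c\delta V_U/2$ for every $U$.

Return the first admissible input if there is one, and otherwise apply the given $(\delta,c/2)$-robust aggregator. Each case contributes at most $c\delta\rho^2/2$ to the expected squared error, so this rule is $(\delta,c)$-robust.

In the setting of Definition 3, any $U$ contains $h\ge1$ honest workers, and
$$V_U\ge\frac{2h}n\rho^2,\qquad\|v-\bar x_U\|^2\le\frac hn\Big(r^2+\frac1n\Big)\rho^2 .$$
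Since $1/n\le2\delta\le c\delta/2$, the first input $v$ is admissible when $r^2=c\delta/2$.

*Part 2.* Honest inputs are at squared distance $2\rho^2$ from each other, and at a common squared distance $a<2\rho^2$ from $v$. Krum sums over $m-\delta m-2>\delta m$ nearest neighbors. The score of $v$ is at most $(m-\delta m-2)a$, and every honest score is strictly larger.

*Part 3.* The unit vectors from $v$ to the honest inputs have a sum of norm at most $nr+\sqrt n<\delta m$. There are $\delta m$ inputs at $v$, so $v$ is the unique geometric median. ∎

**From inexact replies to attacks.** Both lower bounds use a resisting oracle (Nemirovski and Yudin, 1983). We run the method against replies of our choice. Whenever the loss needs a new unit direction, we choose it orthogonal to all earlier directions and to all points queried so far, including the current one. Directions chosen after the run are also orthogonal to $\hat w$. There are at most $N$ queries, so this is possible in large dimension.

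The errors of the replies will lie in the span of these directions. Choose $(mN)^2$ further orthonormal vectors orthogonal to that span. Let $\xi$ be uniform on these vectors and their negatives, and put $f(w,\xi)=F(w)+\sigma\langle\xi,w\rangle$. Assumption 1 holds.

With probability at least $1/2$, no vector is drawn twice up to sign. On this event, the noise vectors of the honest messages in iteration $t$ are orthogonal and have a common norm $\rho_t$. For mini-batch means, $\rho_t=\sigma/\sqrt{B_t}$. By Definition 3, the attacker can force any of our replies that is within $r\rho_t$ of the noiseless message. It therefore suffices to construct such replies with $\|\nabla F(\hat w)\|^2>2\epsilon^2$.

**Proof of Proposition 1.** Let $\gamma=3\epsilon$ and $2\le k\le k_0$. Take slopes $a_i>0$ with $\sum_{i=1}^ka_i^{-2}=\gamma^{-2}$ and $a_i^2\le2k\gamma^2$. With $o=\gamma^2/(8\mu k)$, consider the smoothed maximum (Nesterov, 2005)
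$$F(w)=\frac\mu2\|w\|^2+\max_{p\ge0,\ \sum p_i=1}\ \sum_{i=1}^k\Big[p_i\big(a_i\langle e_i,w\rangle-io\big)-\frac o2p_i^2\Big].$$
Its smoothness constant is at most $\mu+\max_ia_i^2/o\le\mu(1+16k^2)\le L$.

Evaluating at $-(\gamma^2/\mu)\sum_ie_i/a_i$ gives $F^*\le-\gamma^2/(2\mu)$. Taking $p_i=\gamma^2/a_i^2$ gives $F^*\ge-\gamma^2/\mu$. Also $F(0)\le0$, so Assumption 2 holds.

If $\hat w\perp e_k$, then $F(\hat w)\ge-2ko=-\gamma^2/(4\mu)$, and hence $\|\nabla F(\hat w)\|^2\ge\gamma^2/2>2\epsilon^2$. A successful method must therefore force us to choose all $k$ directions during the run.

If $w\perp e_i$ for all $i>j$, the maximizer has $p_i=0$ for $i>j+1$. Otherwise, moving mass from $i$ to $j+1$ would increase the objective. With $j$ directions chosen, the gradient thus has at most one component along the unchosen ones. It lies along $e_{j+1}$ and has size at most $a_{j+1}$.

We omit the $e_{j+1}$ component from the reply whenever the allowed error permits. Otherwise we choose $e_{j+1}$ and reply exactly.

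*(a)* Give one slope the value $\sqrt2\gamma$ and the other $k_0-1$ slopes the value $\sqrt{2(k_0-1)}\gamma$. Put the small slope first for non-decreasing schedules and last for non-increasing ones. Its direction is chosen only in an iteration with $B_t>r^2\sigma^2/(2\gamma^2)$. At most one direction is chosen per iteration. By monotonicity, at least $k_0$ iterations have such a batch size.

*(b)* Let $A(t)=\sum_{i=0}^{t-1}\beta^i$. Since $\sum_{i<t}\beta^{2i}\ge A(t)/2$, we have $\rho_t^2\ge(1-\beta)^2\sigma^2A(t)/(2B)$.

Fix $1\le q\le k_0-1$, and take $k=q+1$ and $a_i^2=k\gamma^2\le2q\gamma^2$. Choose $e_1$ in iteration $0$. When $l$ further iterations have passed since $e_j$ was chosen, the $e_{j+1}$ component of the noiseless momentum is at most $(1-\beta)a_{j+1}A(l)$.

Write $\vartheta=4\gamma^2B/(r^2\sigma^2)$ and $T=\lfloor N/B\rfloor$. Success requires $q$ disjoint intervals in $\{1,\dots,T\}$, with lengths $l_j$ and right endpoints $t_j$, such that
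$$\vartheta q\,A(l_j)^2>A(t_j).$$
For $q=1$, using $t_1\ge l_1$, this gives $\vartheta A(T)>1$. For $q=k_0-1$, concavity of $A$ then gives
$$\vartheta q\,l_j^2>\frac{t_j}TA(T)>\frac{t_j}{\vartheta T}.$$
Consequently,
$$\frac{\sqrt q}{\vartheta\sqrt T}<\sum_j\frac{l_j}{\sqrt{t_j}}\le\sum_{t=1}^T\frac1{\sqrt t}\le2\sqrt T .$$
Thus $\vartheta T>\sqrt{k_0-1}/2$, which is the claimed bound. ∎

## Appendix C. Proof of Theorem 1

**Lemma 4.** For every integer $n\ge1$ there is $\Lambda=2^{O(n^2)}$ with the following property. Let a deterministic procedure make a bounded number of queries $(w_t,\Delta_t)$, with $\sum_t2/\Delta_t^2\le2^n$, and output $\hat w$. In sufficiently large dimension, there are a $1$-strongly convex, $(2\Lambda+1)$-smooth $F$ and replies $\hat g_t$ such that
$$F(0)-F^*\le1,\qquad\|\hat g_t-\nabla F(w_t)\|\le\Delta_t,\qquad\|\nabla F(\hat w)\|^2\ge1/16 .$$
The errors lie in a subspace whose dimension is bounded in terms of $n$.

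To deduce Theorem 1, take the largest $n$ with $2\Lambda+1\le\kappa$, so that $n=\Omega(\sqrt{\ln\kappa})$. Use the loss $(36\epsilon^2/\mu)F(\mu w/(6\epsilon))$ and the tolerances $\Delta_t=r\sigma/(6\epsilon\sqrt{B_t})$.

If $N\le2^nr^2\sigma^2/(72\epsilon^2)$, the lemma applies. The squared gradient norm at the output is then at least $36\epsilon^2/16>2\epsilon^2$, and Appendix B turns the replies into an attack. It remains to prove Lemma 4.

### C.1 Construction

With a large absolute constant $C_1$, set
$$S=1024,\quad Z=12\cdot2^n,\quad K=16S^2Z^2,\quad\theta=\frac1{4(K+1)},$$
$$V=20K,\quad P=K^{C_1},\quad\Lambda=8(5Z^2P^S)^n .$$
Then $\Lambda=2^{O(n^2)}$.

**The tree.** We maintain a tree of depth $n$ whose nodes are *open* or *closed*. The children of a non-leaf node form ordered lists called *chains*. There is one chain for each *layer* $j\in\{1,\dots,S\}$ and each *address* $a\in\{0,\dots,K\}$. Write $\mathrm{pos}(\nu)\ge1$ for the position of a node $\nu$ in its chain. Each node has a *counter*, and each child has a *stamp*.

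A *new* node is open and has counter $0$. Unless it has depth $n$, each of its chains consists of one new node with stamp $0$. We start with a new root.

To *retire* an open non-root node $\nu$, we do the following:

1. Close its open descendants from the bottom up, and then close $\nu$.
2. Increase the counter of its parent by one.
3. Append a new node to the chain of $\nu$, stamped with the new value of that counter.

Thus the parent of an open node is open, and every chain of an open node has exactly one open member.

**Weights and demands.** Every non-root node has a variable $p_\nu\in[0,1]$, and $p_{\rm root}=1$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For a node $\pi$ and a layer $j$, select each child $\nu$ of $\pi$ in layers $1,\dots,j-1$ independently with probability $\chi(p_\nu/\theta)$. Let the *label* $\ell_{\pi,j}(p)$ be the expected largest selected stamp, with $\max\emptyset=0$. It is multilinear in the selection probabilities. It is at most the counter of $\pi$, and it is at least the stamp of any such child with $p_\nu\ge\theta$.

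For the chain $\Gamma$ of $\pi$ with layer $j$ and address $a$, define its demand, deficit and scale by
$$M_\Gamma=\chi\Big(\frac{p_\pi}\theta-1\Big)\,\chi\big(2-2|\ell_{\pi,j}-a|\big),\qquad D_\Gamma=\Big(M_\Gamma-\sum_{\nu\in\Gamma}p_\nu\Big)_+,\qquad o_\Gamma=P^{-S\cdot{\rm depth}(\pi)-j}.$$
Put
$$q(p)=\sum_\Gamma o_\Gamma\Big[\sum_{\nu\in\Gamma}\Big(3\,\mathrm{pos}(\nu)\,p_\nu+\frac{p_\nu^2}2\Big)+\frac V2D_\Gamma^2\Big].$$

**Closing a node.** When a node $\pi$ at depth $i$ is closed, all its children are already closed. We choose a new direction $e_\pi$ as in Appendix B. Some chains of $\pi$ will have been *marked*, as described below. Let $\mathcal R_\pi$ be the set of their members, which is empty for a leaf, and define
$$u_\pi^-=\frac4S\sum_{\nu\in\mathcal R_\pi}u_\nu,\qquad u_\pi=Z^{-i}e_\pi+u_\pi^- .$$
For $y=\sum_{\nu\text{ closed}}y_\nu e_\nu$, let
$$\Phi_\pi(y,p)=Z^i\big(p_\pi-2\theta-\langle u_\pi^-,y\rangle\big)_+ .$$

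**The function.** At any time, define
$$W(y,p)=q(p)+\sum_{\pi\text{ closed}}\frac{5^{{\rm depth}(\pi)}}{2\Lambda}\big(y_\pi^2-\Phi_\pi^2\big),$$
$$h(w)=\max\big\{\langle w,y\rangle-W(y,p)\ :\ 0\le p\le1,\ \ y_\pi\ge\Phi_\pi(y,p)\text{ for all closed }\pi\big\}. \tag{4}$$
The feasible set is closed and convex, and $W\ge0$ on it. Feasible vectors $y$ and all $u_\pi$ have nonnegative coordinates. Hence
$$\langle u_\pi,y\rangle\ge(p_\pi-2\theta)_+\qquad\text{for every closed }\pi. \tag{5}$$

**Answering a query $(w,\Delta)$.** Compute the maximizer of (4) at $w$. Call a node *awake* if it is open and its weight exceeds $\theta$. A node at depth $i$ has *capacity* $2^{n-i}$, and the query's *charge* to it is $2(4SZ^2)^i/\Delta^2$.

Visit the awake nodes in order of increasing depth, skipping any that have been closed in the meantime.

- If the charge plus the node's earlier charges exceeds its capacity, retire the node.
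- Otherwise the node $\pi$ *accepts* the query and records the charge. If that charge exceeds $1$, call the query *sharp* for $\pi$. In that case, mark in each layer $j$ one chain of $\pi$ whose address is nearest to $\ell_{\pi,j}(p)$.

Reply $w+\nabla h(w)$ for the updated $h$. The root never exceeds its capacity, by hypothesis. A leaf has capacity $1$, so it accepts no sharp query.

After the output $\hat w$ is announced, close all open nodes from the bottom up. Set $F(w)=h(w)+\frac12\|w\|^2$ for the final $h$.

### C.2 Analysis

We maintain two invariants:
$$\text{all counters are at most }K,\qquad\quad Z^{{\rm depth}(\pi)}\|u_\pi^-\|\le1\ \text{ for closed }\pi. \tag{6}$$
The argument is an induction over the operations. Steps 1–3 hold as long as (6) holds, and Step 4 shows that the next operation preserves (6). The first invariant also bounds the number of directions in terms of $n$.

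**Step 1: regularity.** A demand depends on $K^{O(1)}$ variables, and its first and second partial derivatives are bounded by $K^{O(1)}$. A variable $p_\nu$ with $\nu\in\Gamma$ occurs in at most $2S(K+1)$ demands. These belong to the chains of $\nu$ and to later layers of its parent, all of which have scale at most $o_\Gamma/P$.

We have $D_\Gamma\le1$. Along any line, the second derivative of $D_\Gamma^2/2$ is almost everywhere at least $-|M_\Gamma''|$. For $C_1$ large enough, it follows that $q$ is $\frac12P^{-Sn}$-strongly convex and that
$$\frac{\partial q}{\partial p_\nu}=o_\Gamma\big[3\,\mathrm{pos}(\nu)+p_\nu-VD_\Gamma+\zeta_\nu\big],\qquad|\zeta_\nu|\le\tfrac12. \tag{7}$$
Also $q(0)\le V/P\le1/32$, since at $p=0$ only the root's chains with address $0$ have positive demand.

Consider a closed node $\pi$ at depth $i$. By (6), the Hessian of $\Phi_\pi^2/2$ is dominated by the diagonal form with entry $2Z^{2i}$ at $p_\pi$ and entry $2$ at the $y$-coordinates of its proper descendants. We have
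$$\frac{2(5Z^2)^i}\Lambda\le\frac14P^{-Sn},\qquad 2\sum_{i'<i}5^{i'}\le\frac{5^i}2 .$$
Therefore $W$ is strongly convex in $(y,p)$, with modulus at least $1/(2\Lambda)$ in $y$. The maximizer in (4) is unique, and $h$ is convex and $2\Lambda$-smooth with $\nabla h(w)=y$.

**Step 2: open nodes.** Let $\nu$ be the open member of $\Gamma$. Its variable occurs only in $q$ and in the constraint $0\le p_\nu\le1$. At the maximizer, either $p_\nu=1$ and $D_\Gamma=0$, or (7) is nonnegative. In both cases,
$$VD_\Gamma\le3\,\mathrm{pos}(\nu)+\tfrac32,\qquad\text{and so}\qquad D_\Gamma\le\tfrac14. \tag{8}$$

If $p_\nu>0$, then (7) is nonpositive, which forces $M_\Gamma>0$. Thus an awake node has an awake parent $\pi$, and its layer and address satisfy $|\ell_{\pi,j}-a|<1$. In particular, a node has at most two awake children per layer. At most $(2S)^i$ nodes at depth $i$ are awake.

**Step 3: consistency.** *At every point already queried, closing or appending a node preserves the value of (4) and all existing coordinates of its maximizer. New weights are zero, and a newly closed node has $y_\pi=\Phi_\pi$.*

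For a closing, we have $w\perp e_\pi$. No other constraint involves $y_\pi$, because the ancestors of $\pi$ are open. Maximizing over $y_\pi$ gives $y_\pi=\Phi_\pi$ and leaves the previous problem.

For an appended node, extend the old maximizer by zero weights. Old labels, old demands and the objective are unchanged. By convexity, it suffices to check that (7) is positive for every new variable.

For the successor of $\nu$, apply (8) as it held just before $\nu$ was closed. The bracket in (7) is then at least $3-\frac32-\frac12>0$. The other new nodes lie in chains with zero demand, so their brackets are positive too.

**Step 4: counting.** Fix a non-leaf node $\pi$ at depth $i$, with capacity $A=2^{n-i}$. Every query that charges or retires one of its children was accepted by $\pi$. Its charge to the child is $4SZ^2$ times its charge to $\pi$.

A retired child has received total charge above $A/2$, counting the query that retired it. At most $2S$ children are awake at once. So the counter of $\pi$ is at most
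$$\frac{2S\cdot4SZ^2A}{A/2}=K.$$

The node $\pi$ accepts at most $2^n$ sharp queries, so it has at most $2^nS$ marked chains when it is closed. Call $\nu\in\mathcal R_\pi$ *exceptional* if, for the address $a$ of some marked chain, $\nu$ was the open member of its own chain when the counter of $\pi$ was $a$. Each pair of marked chains gives at most one such node. There are therefore at most $(2^nS)^2$ exceptional nodes.

Suppose $\nu,\nu'\in\mathcal R_\pi$ are awake at the same query, in layers $j<j'$. Let $a$ be the address of $\nu'$. Then
$$\mathrm{stamp}(\nu)\le\ell_{\pi,j'}\le\mathrm{counter}(\pi),\qquad|\ell_{\pi,j'}-a|<1 .$$
Stamps, addresses and counters are integers, so $\mathrm{stamp}(\nu)\le a\le\mathrm{counter}(\pi)$. The node $\nu$ has been open ever since the counter equaled its stamp. Hence it is exceptional.

It follows that the non-exceptional members of $\mathcal R_\pi$ awake at a given query all lie in one layer. There are at most two of them. The number of retired non-exceptional members is thus at most
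$$\frac{2\cdot4SZ^2A}{A/2}=16SZ^2.$$
Each chain has exactly one member that is never retired. Altogether,
$$|\mathcal R_\pi|\le16SZ^2+(2^nS)^2+2^nS\le S^2Z^2/32 .$$

The vectors $u_\nu$ of different children are orthogonal, and (6) gives $\|u_\nu\|^2\le2Z^{-2(i+1)}$. Therefore
$$Z^{2i}\|u_\pi^-\|^2\le\frac{16}{S^2}\cdot\frac{S^2Z^2}{32}\cdot\frac2{Z^2}=1 .$$
For a leaf, $u_\pi^-=0$. This proves (6).

**Step 5: the replies are accurate.** Fix a query $(w,\Delta)$. By Step 3, the final gradient at $w$ differs from the reply only along the directions of nodes $\pi$ closed after the reply. Each such coordinate equals $\Phi_\pi$, evaluated at the maximizer for $w$ at the time $\pi$ was closed. It vanishes unless $p_\pi>2\theta$. In that case $\pi$ was awake and accepted the query.

Suppose the query was sharp for $\pi$. The $S$ chains that it marked had demand $1$, so by (8) each had total weight at least $3/4$. A chain has at most $K+1$ members. Applying (5) to the children gives
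$$\langle u_\pi^-,y\rangle\ge\frac4S\cdot S\Big(\frac34-2\theta(K+1)\Big)=1,$$
and hence $\Phi_\pi=0$.

Suppose instead that the query was not sharp for $\pi$, and let $i$ be the depth of $\pi$. Then $\Phi_\pi^2\le Z^{2i}\le\Delta^2/(2(4S)^i)$. By Step 2, the squared error of the reply is at most
$$\sum_{i\ge0}(2S)^i\,\frac{\Delta^2}{2(4S)^i}=\Delta^2 .$$

**Step 6: the output is inaccurate.** Before the root is closed, $(y,p)=(0,0)$ is feasible, so $h(\hat w)\ge-1/32$. The final directions are orthogonal to $\hat w$. By the argument of Step 3, the final closings preserve this value. Thus $F(\hat w)\ge-1/32$.

Let $u=u_{\rm root}$. For the final function, (5) gives $\langle u,\nabla h\rangle\ge1-2\theta\ge1/2$ everywhere, and (6) gives $\|u\|^2\le2$. Since $h(0)\le0$,
$$F^*\le F(-u/4)\le-\frac18+\frac1{16}=-\frac1{16}.$$
Strong convexity now yields $\|\nabla F(\hat w)\|^2\ge2(F(\hat w)-F^*)\ge1/16$.

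Finally, $y=(1-2\theta)e_{\rm root}$ with $p=0$ is feasible and has $W=q(0)$. Hence $F^*\ge-\frac12-\frac1{32}$, and $F(0)-F^*\le1$. This proves Lemma 4 and Theorem 1. ∎
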